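# Minimax Rates for Inverse Contextual Bandits: A Noise Threshold at 1/K

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer sees the contexts and actions of a linear contextual bandit learner, but none of its rewards. After a burn-in, the learner misses the optimal arm with probability at most $\eta<1/2$. For $L$ such rounds with $K$ arms in dimension $d$, Kong, Zhang and Shen bound the observer's predictive regret by $\tilde O(\sqrt{d\log K/L})$. We improve this to $O\big((d+\log(1/\delta))/((1-2\eta)^2L)\big)$ with probability $1-\delta$, with no logarithm of $K$ or $L$. We then determine the minimax rate in $d$ and $L$ for every fixed $K$ and $\eta\in(0,1/2)$. For $L\ge d$, it is $\min\{\sqrt{d\log(e+L/d)},\,d\}/L$ when $\eta<1/K$, and $d/L$ when $\eta\ge1/K$. The upper bounds allow the learner's mistakes to depend on the history, and they need no reward gap.

## 1 Introduction

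The log of a contextual bandit algorithm often records what was offered and what was chosen, but not what was earned. The inverse contextual bandit problem asks for a good policy from such a log. The demonstrator is itself learning, so its actions are neither optimal nor identically distributed.

Kong, Zhang and Shen [1] discard a burn-in and run empirical risk minimization on the remaining $L$ rounds. If the learner errs with probability at most $\eta<1/2$ in these rounds, their main theorem gives, with probability $1-\delta$, predictive regret

$$
\rho(\tilde\pi)\le\frac{C}{1-2\eta}\sqrt{\frac{d\log K\cdot\log L+\log(1/\delta)}{L}}. \tag{1}
$$

The existing routes to faster rates meet two obstacles. Inverse optimization methods compete with the demonstrator, whose average regret need not vanish here. Classification methods remove the noise, but they charge every wrong arm equally, and this costs a factor $d\log L$.

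We use a different observer. It forecasts the learner's next action and recommends the arm it finds most likely. It also applies a separate burn-in to each context, discarding the early forecasts that give no arm a majority there.

Our contributions are the following.

- **A fast rate without logarithms.** For all $K$ and $\eta<1/2$, the predictive regret is $O\big((d+\log(1/\delta))/((1-2\eta)^2L)\big)$ (Theorem 1). This is the square of (1) with $\log K\cdot\log L$ removed.
- **A better dependence on dimension below $1/K$.** For fixed $K$ and $\eta<1/K$, the same observer also satisfies this bound with $\sqrt{d\log(e+L/d)}$ in place of $d$. A single linear policy attains both rates in expectation (Corollary 1).
- **Matching lower bounds.** For every fixed $K$ and $\eta\in(0,1/2)$, our rates are optimal in $d$ and $L$, including the logarithm (Theorem 2 and Corollary 2).

## 2 Related Work

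**Inverse contextual bandits.** Hüyük, Jarrett and van der Schaar [2] and Petriconi, Menet and Vernade [3] infer the evolving beliefs of a learner. Our model and objective are those of [1], where the target is the optimal policy.

**Inverse linear optimization.** With optimal demonstrations, cumulative regret was reduced from $O(d\log L)$ [4, 5] to $O(d)$ [6, 7], and then to the optimal $O(\sqrt d)$ by Sakaue [8] and Gupta et al. [9]. This gives predictive regret $O(\sqrt d/L)$ when $\eta=0$.

For demonstrations with total suboptimality $R$, Sakaue [10] bounds the regret relative to the demonstrator by $O(\sqrt d+d^{1/4}\sqrt R)$. In our model $R$ can be of order $\eta L$, so this does not give vanishing predictive regret. The same paper obtains cumulative error $\Theta(\sqrt d/(1-2\eta)^2)$ for noisy contextual search, where the algorithm chooses its comparisons. Theorem 2 rules out the analogous rate for a passive observer.

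Our reward tests adapt the weighting of reward hypotheses by Joshi et al. [11] and the multiscale tolerant tests of Dewasurendra [6], as described in [7].

**Learning under bounded noise.** For i.i.d. binary labels and VC dimension $d$, Massart and Nédélec [12] obtain classification error of order $d\log(L/d)/L$ at a fixed noise level. They also show that the logarithm is necessary for rich classes. Theorem 2(a) adapts their sparse-alternative argument so that mistakes have large reward gaps. Wu, Grama and Szpankowski [13] treat adaptive noise for finite classes. Bousquet and Zhivotovskiy [14] use abstention to obtain fast rates.

**Forecasting and compression.** Our forecasts use the randomized defensive forecasting of Vovk and Shafer [15]. Our label tests use the compression scheme of Daniely and Shalev-Shwartz [16] and the counting argument of Littlestone and Warmuth [17]. The scales in Lemma 2 are those of the entropy estimates of Carl and Pajor [18].

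## 3 Preliminary

### 3.1 Linear Contextual Bandits

A context $X=(\mathcal A,(x_a)_{a\in\mathcal A})$ consists of a nonempty set $\mathcal A\subseteq[K]$ and features $x_a\in\mathbb R^d$ with $\|x_a\|_2\le1$. We take $K\ge2$. For $u\in\mathbb R^d$, let $\pi_u(X)$ be the arm maximizing $\langle u,x_a\rangle$, with ties going to the smallest index. Define

$$
\Delta_u(X,a)=\max_{b\in\mathcal A}\langle u,x_b-x_a\rangle .
$$

The unknown parameter satisfies $\|\theta^*\|_2\le1$. Write $a^*(X)=\pi_{\theta^*}(X)$ and $\Delta=\Delta_{\theta^*}\in[0,2]$.

### 3.2 Inverse Contextual Bandits

**The Learner.** In round $t$, a context $X_t$ is drawn from an unknown law $\mathcal D$, independently of the past. The learner plays $\hat a_t\in\mathcal A_t$. Put $a_t^*=a^*(X_t)$.

**The Observer.** Of $N$ rounds, the observer discards the first $T$. We number the others $1,\dots,L$, where $L=N-T$. The observer sees the pairs $(X_t,\hat a_t)$ and returns a policy, which may be randomized.

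**Definition 1 (Predictive regret).** For a policy $\pi$, let $\rho(\pi)=\mathbb E\,\Delta(X,\pi(X))$. The expectation is over a fresh $X\sim\mathcal D$ and the policy's randomness.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. For $\delta\in(0,1)$, put

$$
h=1-2\eta,\qquad g=\max\{0,1-K\eta\},\qquad \ell=\log(e/\delta),\qquad \bar d=\min\{d,L\},
$$

$$
\Gamma(m,n)=\min\Big\{m,\sqrt{m\log(e+Kn/m)}\Big\},\qquad \Gamma=\Gamma(\bar d,L).
$$

The function $\Gamma(m,n)$ is nondecreasing in both arguments.

We use two standard facts. Šidák's inequality [19] states that a centered Gaussian vector satisfies $\Pr(|\xi_j|\le\gamma\text{ for all }j)\ge\prod_j\Pr(|\xi_j|\le\gamma)$. Also, for a finite adapted sequence $Y_t\in[0,1]$, with probability at least $1-\delta$,

$$
\sum_t\mathbb E[Y_t\mid\text{past}]\le2\sum_tY_t+2\log(1/\delta). \tag{2}
$$

This follows from $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$ and Markov's inequality.

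## 4 Context-Wise Suffix Imitation

### 4.1 Learner's Algorithm

The learner may use any strategy that satisfies the following condition.

**Assumption 1 (Dynamic Massart noise).** For some $\eta<1/2$ and every $t\le L$, almost surely,

$$
\Pr(\hat a_t\ne a_t^*\mid X_1,\hat a_1,\dots,X_{t-1},\hat a_{t-1},X_t)\le\eta .
$$

We write $p_t$ for this conditional law of $\hat a_t$. Thus $p_t(a_t^*)\ge1-\eta$, and $p_t(a)\le\eta$ for every other arm.

**Remark 1.** The condition displayed in [1] conditions only on the current context. The martingale argument there needs the conditioning on the past, and without it no observer satisfies (1).

To see this, take $d=1$, features $\pm1$ and $\theta^*=\pm1$. Let the learner always play the wrong arm with probability $\eta$, and always play the right arm otherwise. Each constant log then has probability at least $\eta$ under both parameters. Every policy has regret at least $1$ for one of the parameters. So for one parameter, $\rho\ge1$ with probability at least $\eta/2$, whatever $L$ is.

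### 4.2 Observer's Algorithm

The observer is given $\eta$. We assume $L=4^J$ with $J\ge1$. Dropping rounds achieves this at a constant cost, and our bounds are trivial for $L<4$.

**Forecasts.** Attach to each context independent uniform seeds $\omega=(\omega_1,\dots,\omega_L)$, hidden from the learner. Write $z=(X,\omega)$ for a seeded context, $Z_t$ for the one observed in round $t$, and $\Pr_z$ for probability over a fresh one.

From rounds $1,\dots,t-1$, the observer builds a map $z\mapsto q_t(z)$ whose value is a distribution on $\mathcal A$. This map uses only the seeds $\omega_1,\dots,\omega_t$. The *leader* and *runner-up* of a forecast are its two most likely arms, with ties broken by index. Let $f_t(z)$ be the leader of $q_t(z)$.

Round $t$ is *decided* for $z$ if the leader has probability at least $1/2$, and *undecided* otherwise. Let $Q_t(z)$ count the undecided rounds among $1,\dots,t$. An undecided round is *overdue* if $Q_t(z)\ge3L/4$.

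When $z$ is omitted, it is $Z_t$. In particular, $q_t(a)$ is the probability that $q_t(Z_t)$ assigns to arm $a$.

**Tests.** In round $t$, a test $\phi$ sees the earlier rounds, the context $X$, the seeds $\omega_1,\dots,\omega_{t-1}$, and a candidate forecast $q$. It can therefore tell whether $q$ would make the round decided or overdue. It places a stake $\lambda\in[-1/4,1/4]$ on one arm $a$. If the learner plays $y$, the test's capital is multiplied by

$$
F_\phi(q,y)=\exp\big(\lambda\mathbf 1[y=a]-(\lambda+\lambda^2)q(a)\big).
$$

Not betting means $\lambda=0$. Let $W_t(\phi)$ be the capital after the first $t$ observed rounds, with $W_0=1$. We put a prior $\nu$ on two kinds of tests.

*Reward tests.* Such a test has a type $i\in\{1,2,3\}$, a vector $u$ and a tolerance $\tau$. It bets only when the leader $f$ satisfies $\Delta_u(X,f)>\tau$, and then as follows.

| Type | Rounds | Arm | Stake |
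|---|---|---|---|
| 1 | decided | leader | $-h/8$ |
| 2 | overdue | runner-up | $h/8$ |
| 3 | overdue | leader | $-g/4$ |

Each type has prior mass $1/4$. Within a type, $\tau$ is uniform on $[0,2]$ and, independently, $u\sim\sum_{r\ge1}2^{-r}\mathcal N(0,I/r)$.

*Label tests.* For a set $S$ of rounds, let $\theta_S$ be the minimum-norm solution of

$$
\langle\theta,x_{t,\hat a_t}-x_{t,a}\rangle\ge\mathbf 1[a<\hat a_t]\qquad(t\in S,\ a\in\mathcal A_t), \tag{3}
$$

or $0$ if there is none. Put $c_S=\pi_{\theta_S}$.

Let $b_j=4^{-j}L$. A *window* is a pair $w=(j,s)$ with $1\le j\le J$ and $s\in\{0,b_j,\dots,L-2b_j\}$. Its *training rounds* are $(s,s+b_j]$, its *betting rounds* are $(s+b_j,s+2b_j]$, and its region is

$$
U_w=\{z:Q_s(z)\ge b_j\}.
$$

Let $\mathcal S_w$ consist of all sets of at most $d$ training rounds with $Z_t\in U_w$, including the empty set.

A label test has a window $w$, a level $\beta\in\{1/2,1/3\}$ and a set $S\in\mathcal S_w$. In a betting round with $z\in U_w$ and $q(c_S(X))\le\beta$, it stakes $\lambda_\beta=(1-\eta-\beta)/4$ on $c_S(X)$.

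Each pair $(w,\beta)$ has prior mass $8^{-j-1}$, divided equally among the sets $S$. Formally, the test carries a uniform number in $[0,1)$ that selects $S$ in lexicographic order, so $\nu$ does not depend on the data. Label tests have total mass at most $1/4$. The remaining mass goes to a test that never bets.

> **Algorithm 1: Context-wise suffix imitation**
>
> 1. For each $\mathcal A$, fix a finite grid of forecasts that is $1/(2L)$-dense in $\ell_1$.
> 2. For $t=1,\dots,L$, define $q_t(z)$ by using $\omega_t$ to sample from a distribution on the grid that satisfies
> $$
> \mathbb E_q\int W_{t-1}(\phi)F_\phi(q,y)\,d\nu(\phi)\le\Big(1+\frac1L\Big)\int W_{t-1}\,d\nu\quad\text{for all }y\in\mathcal A. \tag{4}
> $$
> Then update the capitals using $Z_t$, $q_t(Z_t)$ and $\hat a_t$.
> 3. Return the following policy $\tilde\pi$. Given $X$, draw seeds to form $z$. Choose $t$ uniformly among the rounds that are decided or overdue for $z$, and play $f_t(z)$.

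In (4) we take the solution of least Euclidean norm, which makes the rule measurable. Step 3 discards fewer than $3L/4$ rounds for every $z$.

## 5 Provable Guarantees for the Observer

**From forecasts to bounded gains.** If $\phi$ stakes $\lambda$ on $a$ in observed round $t$, define its *gain* by

$$
G_t(\phi)=\lambda\big(p_t(a)-q_t(a)\big)-\lambda^2\big(p_t(a)+q_t(a)\big).
$$

Two bounds are immediate:

$$
G_t\ge-2|\lambda|\ \text{ always},\qquad G_t\ge2\lambda^2\ \text{ if }\ \lambda\big(p_t(a)-q_t(a)\big)\ge4\lambda^2. \tag{5}
$$

**Lemma 1.** A distribution satisfying (4) exists. With probability at least $1-\delta$, simultaneously for all measurable sets $B$ of tests with $\nu(B)>0$,

$$
\inf_{\phi\in B}\sum_{t=1}^LG_t(\phi)\le2\log\frac1{\nu(B)}+2\ell .
$$

*Proof.* Since $e^\lambda\le1+\lambda+\lambda^2$, we have $\sum_yq(y)F_\phi(q,y)\le1$. Also $0\le F_\phi\le2$. Given any law $p$ for $y$, the nearest grid point $q$ therefore satisfies $\sum_yp(y)F_\phi(q,y)\le1+1/L$ for every $\phi$. The minimax theorem for finite games gives (4).

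The seeds are independent of the learner's actions, so (4) implies $\mathbb E\int W_L\,d\nu\le e$. Let $W'_L(\phi)$ be the product over rounds of

$$
\exp\big(-\lambda\mathbf 1[\hat a_t=a]+(\lambda-\lambda^2)p_t(a)\big).
$$

Given the past and $Z_t$, each factor has mean at most $1$. Hence $\mathbb E\int W'_L\,d\nu\le1$.

Since $W_LW'_L=\exp(\sum_tG_t)$, Cauchy–Schwarz gives $\mathbb E\int\exp(\frac12\sum_tG_t)\,d\nu\le\sqrt e$. With probability at least $1-\delta$, this integral is at most $\sqrt e/\delta$. Restricting it to $B$ proves the claim. ∎

**From gains to regret.** When the leader is costly, every reward test near $\theta^*$ gains. We apply this observation at all scales.

Let $E_1$ be the set of observed rounds that are decided, and let $E_2=E_3$ be the set of those that are overdue. Let $n'$ count the overdue rounds with $q_t(a_t^*)\le1/3$. Put

$$
\kappa_1=\kappa_2=\frac{h^2}{32},\qquad\kappa_3=\frac{g^2}{8K},\qquad\ell_1=\ell_3=\ell,\qquad\ell_2=\ell+hn'.
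$$

**Lemma 2.** Let $i\in\{1,2,3\}$ have $\kappa_i>0$ and $n=|E_i|\ge1$. On the event of Lemma 1,

$$
\sum_{t\in E_i}\Delta(X_t,f_t)\le\frac C{\kappa_i}\Big(\ell_i+\Gamma\big(\min\{d,\kappa_in\},n\big)\Big).
$$

*Proof. Step 1: gains.* Suppose a test of type $i$ bets in a round with $f_t\ne a_t^*$.

- For type 1, $q_t(f_t)-p_t(f_t)\ge h/2$. By (5), the gain is at least $\kappa_1$.
- For type 2, if $q_t(a_t^*)>1/3$, then $a_t^*$ is the runner-up. Since $p_t(a_t^*)-q_t(a_t^*)\ge h/2$, the gain is at least $\kappa_2$. In the at most $n'$ other rounds, it is at least $-h/4$.
- For type 3, $q_t(f_t)\ge1/K$, so $p_t(f_t)\le\eta\le(1-g)q_t(f_t)$. The gain is at least $(g^2/4-g^2/8)q_t(f_t)\ge\kappa_3$.

*Step 2: one scale.* Define

$$
\gamma_k=\min\Big\{2,\sqrt{2\log(e+Kn/k)/k}\Big\}\quad(1\le k\le d),\qquad\gamma_k=e^{-k/d}\gamma_d\quad(k>d).
$$

Let $R_k$ count the rounds of $E_i$ with $\Delta(X_t,f_t)>6\gamma_k$. We claim that

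$$
R_k\le C(k+\ell_i)/\kappa_i. \tag{6}
$$

If $\gamma_k>1/2$ then $R_k=0$, so assume $\gamma_k\le1/2$.

Let $P_k$ be the set of $v$ with $|\langle v,x\rangle|\le\gamma_k$ for all of the at most $Kn$ features offered in $E_i$. Let $B$ consist of the type-$i$ tests with $u\in\theta^*+P_k$ and $\tau\in[2\gamma_k,4\gamma_k]$. For these tests, $|\Delta_u-\Delta|\le2\gamma_k$ in every round of $E_i$. So they bet only when $f_t\ne a_t^*$, and they bet in every round counted by $R_k$. By Step 1, each has total gain at least $\kappa_iR_k-hn'\mathbf 1[i=2]$.

It remains to bound $\nu(B)$. Let $r=\min\{k,d\}$ and $\xi\sim\mathcal N(0,I/r)$. For $k\le d$, Šidák's inequality and the tail bound $\Pr(|\mathcal N(0,1)|>x)\le e^{-x^2/2}$ give

$$
\Pr(\xi\in P_k)\ge\Big(1-\frac1{e+Kn/k}\Big)^{Kn}\ge e^{-k}.
$$

For $k>d$, first note that $\Pr(\xi\in P_d)\ge e^{-d}$. This follows from the same computation if $\gamma_d<2$, and from $\Pr(\|\xi\|_2\le2)\ge3/4$ otherwise. Now $P_k=e^{-k/d}P_d$, and the Gaussian density increases toward the origin. Hence $\Pr(\xi\in P_k)\ge e^{-k-d}\ge e^{-2k}$.

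Since $P_k$ is symmetric,

$$
\Pr(\xi\in\theta^*+P_k)=e^{-r\|\theta^*\|_2^2/2}\,\mathbb E\big[\cosh(r\langle\theta^*,\xi\rangle)\mathbf 1[\xi\in P_k]\big]\ge e^{-5k/2}.
$$

This Gaussian component has weight at least $2^{-k}$, and the interval for $\tau$ has probability $\gamma_k\ge e^{-2k}$. Thus $\nu(B)\ge e^{-6k}/4$. Lemma 1 holds for all sets at once, so it applies to this data-dependent $B$ and gives (6).

*Step 3: all scales.* Let $A=\lceil C/\kappa_i\rceil$, with $C\ge1$ from (6). Sort the regrets in $E_i$ in decreasing order. The first $A(1+\lceil\ell_i\rceil)$ are each at most $2$. Split the rest into consecutive groups of size $A$. There are at most $\kappa_in$ groups, and by (6) each entry of group $k$ is at most $6\gamma_k$. The total is therefore at most

$$
\frac C{\kappa_i}\Big(\ell_i+\sum_{k\le\kappa_in}\gamma_k\Big).
$$

For $k\le m\le d$ we have $\log(e+Kn/k)\le\log(e+Kn/m)+\log(m/k)$. Summing gives $\sum_{k\le m}\gamma_k\le C\,\Gamma(m,n)$. Finally, $\sum_{k>d}\gamma_k\le d\gamma_d\le2\Gamma(d,n)$. ∎

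**Few rounds are overdue.** For a window $w=(j,s)$, put

$$
\mu_w=\Pr\nolimits_z(z\in U_w),\qquad H_w=d\log(e+b_j\mu_w/d)+\ell+j.
$$

The next lemma supplies a good label test in each window. Its cost depends on the expected number of visits to the region. The proof is in Appendix A.

**Lemma 3.** With probability at least $1-3\delta$, the following holds for every window $w$. First, $\log|\mathcal S_w|\le CH_w$. Second, for some $S\in\mathcal S_w$, at most $CH_w$ betting rounds have both $Z_t\in U_w$ and $c_S(X_t)\ne a_t^*$.

A context that is often undecided must belong to the regions of many windows. This gives a recursion that removes $\log L$.

**Lemma 4.** With probability at least $1-5\delta$, the event of Lemma 1 holds and

$$
|E_2|\le\frac{C(d+\ell)\log(e/h)}{h^2},\qquad n'\le C(d+\ell)\log(e/h).
$$

*Proof.* Work on the events of Lemmas 1 and 3. Let $n_{w,\beta}$ count the betting rounds of $w$ with $Z_t\in U_w$ and $q_t(a_t^*)\le\beta$.

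Consider the label test $(w,\beta,S)$, with $S$ from Lemma 3. By (5), it gains at least $2\lambda_\beta^2$ whenever it bets on $a_t^*$, and at least $-2\lambda_\beta$ whenever it bets on another arm. Its total gain is thus at least $2\lambda_\beta^2n_{w,\beta}-CH_w$. Its prior mass is at least $e^{-CH_w}$. Since $\lambda_{1/2}=h/8$ and $\lambda_{1/3}\ge1/24$, Lemma 1 gives

$$
n_{w,1/2}\le CH_w/h^2,\qquad n_{w,1/3}\le CH_w. \tag{7}
$$

An undecided round has $q_t(a_t^*)<1/2$. Apply (2) in each window with failure probability $8^{-j}\delta$. These probabilities sum to at most $\delta$. Together with (7), this gives

$$
\sum_{t\text{ betting round of }w}\Pr\nolimits_z\big(z\in U_w,\ t\text{ is undecided for }z\big)\le CH_w/h^2. \tag{8}
$$

Suppose $Q_t(z)\ge3b_j$. Then $t>b_j$, so $t$ is a betting round of a window $w=(j,s)$. Since $t-s\le2b_j$, we have $Q_s(z)\ge b_j$, that is, $z\in U_w$.

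Let $m_j=\Pr_z(Q_L(z)\ge b_j)$ for $0\le j\le J$. Then $\mu_w\le m_j$ for each window $w=(j,s)$. If $Q_L(z)\ge b_{j-1}=4b_j$, then at least $b_j$ undecided rounds have $Q_t(z)\ge3b_j$. Summing (8) over the at most $4^j$ windows with first coordinate $j$ therefore gives

$$
b_jm_{j-1}\le C\,4^jh^{-2}\big(d\log(e+Lm_j/d)+\ell+j\big).
$$

Set $y_j=Lm_j/(d+\ell)$. Since $x\log(e+Lm_j/x)$ increases with $x$,

$$
y_{j-1}\le C\,16^jh^{-2}\big(\log(e+y_j)+j\big)\qquad(1\le j\le J).
$$

Let $Y=\max_{0\le j\le J}32^{-j}y_j$. The term $j=J$ is at most $1$, because $y_J\le4^J$. The other terms satisfy

$$
32^{-(j-1)}y_{j-1}\le C\,2^{-j}h^{-2}\big(\log(e+Y)+5j\big).
$$

Hence $Y\le Ch^{-2}\log(e+Y)$, which implies $Y\le Ch^{-2}\log(e/h)$.

The three windows with $j=1$ therefore have $H_w\le C(d+\ell)\log(e/h)$. An overdue round has $Q_t(Z_t)\ge3b_1$, so it is a betting round of one of these windows, with $Z_t\in U_w$. Both claims now follow from (7). ∎

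**The regret bound.**

**Theorem 1 (Fast predictive regret).** Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies

$$
\rho(\tilde\pi)\le\frac CL\left(\frac{\Gamma+\ell}{h^2}+\frac{d\log(e/h)}h\right)\le\frac{C'\,\big(d+\log(1/\delta)\big)}{(1-2\eta)^2L}, \tag{9}
$$

where $C$ and $C'$ are universal. If $\eta<1/K$, then on the same event

$$
\rho(\tilde\pi)\le\frac CL\left(\frac{\Gamma+\ell}{h^2}+\frac{\sqrt{K\bar d\log(eK/g)}}g+\frac{K\ell}{g^2}\right). \tag{10}
$$

For $K=2$, the first term alone suffices.

*Proof.* At least $L/4$ rounds are kept for each $z$, so

$$
\rho(\tilde\pi)\le\frac4L\sum_{t=1}^L\mathbb E_z\Big[\Delta(X,f_t(z))\,\mathbf 1[t\text{ is decided or overdue for }z]\Big].
$$

The $t$-th summand is the conditional mean, given the past, of the same expression at $Z_t$. By (2), with probability at least $1-\delta$,

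$$
\rho(\tilde\pi)\le\frac CL\Big(\ell+\sum_{t\in E_1}\Delta(X_t,f_t)+\sum_{t\in E_2}\Delta(X_t,f_t)\Big).
$$

Intersect this event with that of Lemma 4.

By Lemma 2 with $i=1$, the first sum is at most $C(\Gamma+\ell)/h^2$. With $i=2$, the second sum is at most $C(\Gamma+\ell)/h^2+Cn'/h$. Lemma 4 and the inequality $\log(e/h)\le1/h$ give (9).

If $K=2$, every round is decided and the second sum is empty. If $K\ge3$ and $\eta<1/K$, then $h\ge1/3$, so Lemma 4 gives

$$
|E_3|\le\min\{L,C(d+\ell)\}\le C(\bar d+\ell).
$$

By Lemma 2 with $i=3$, the second sum is at most

$$
\frac{C\ell}{\kappa_3}+C\sqrt{\frac{|E_3|\log(e+K/\kappa_3)}{\kappa_3}}\le\frac{CK\ell}{g^2}+\frac{C\sqrt{K(\bar d+\ell)\log(eK/g)}}g.
$$

Since $\log(eK/g)\le K/g$, the contribution of $\ell$ under the root is absorbed by the first term. This gives (10). The total failure probability is at most $6\delta$, and we replace $\delta$ by $\delta/6$. ∎

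In particular, take any burn-in $T\le N/2$ after which Assumption 1 holds with $\eta$ bounded away from $1/2$. The expected predictive regret is then $O(d/N)$, even if the learner's own average regret does not vanish.

The observer in [1] returns a parameter vector. Ours can be converted to do the same.

**Corollary 1 (A single linear policy).** There is an observer that returns $\tilde\theta\in\mathbb R^d$ for which $\mathbb E\rho(\pi_{\tilde\theta})$ obeys the bounds of Theorem 1 with $\delta=1/e$.

*Proof.* We use [10, Theorem 2] with $\varepsilon=1$. It gives an online algorithm that chooses $u_t$ before seeing an arbitrary vector $v_t$ with $\|v_t\|_2\le1$. For every $\theta^*$ in the unit ball, the numbers $r_t=\langle v_t,u_t-\theta^*\rangle$ satisfy

$$
\sum_t(r_t)_+\le20\lceil\sqrt d\rceil+3\sum_t(-r_t)_+ .
$$

Train $\tilde\pi$ on the first half of the suffix. On the second half, draw $a_t\sim\tilde\pi(X_t)$, set $a'_t=\pi_{u_t}(X_t)$, and feed this algorithm $v_t=(x_{t,a'_t}-x_{t,a_t})/2$.

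Since $\langle v_t,u_t\rangle\ge0$, we have $2r_t\ge\Delta(X_t,a'_t)-\Delta(X_t,a_t)$. Hence

$$
\sum_t\Delta(X_t,a'_t)\le40\lceil\sqrt d\rceil+4\sum_t\Delta(X_t,a_t).
$$

If $d>L$, use online gradient descent instead, which gives $\sum_tr_t\le\sqrt L$. In either case, a uniformly chosen iterate $\tilde\theta$ satisfies

$$
\mathbb E\rho(\pi_{\tilde\theta})\le C\sqrt{\bar d}/L+4\,\mathbb E\rho(\tilde\pi).
$$

We have $\sqrt{\bar d}\le\Gamma$. Algorithm 1 does not use $\delta$, so integrating the tail bounds of Theorem 1 finishes the proof. ∎

## 6 Lower Bounds

Let $\mathfrak M$ be the infimum over observers of the supremum of $\mathbb E\rho$ over all $\theta^*$, $\mathcal D$ and learners satisfying Assumption 1. It is nondecreasing in $d$ and nonincreasing in $L$.

**Theorem 2.** Let $K\ge2$ and $0<\eta<1/2$.

(a) If $d\le h^2L$, then
$$
\mathfrak M\ge\frac{c\,\eta}{h^2L}\min\Big\{d,\sqrt{d\log(e+h^2L/d)}\Big\}.
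$$

(b) If $2K<d\le L$, then, reading $\sqrt d/0$ as $\infty$,
$$
\mathfrak M\ge\frac c{K^3L}\min\Big\{d,\frac{\sqrt d}g\Big\}.
$$

Both constructions use stationary learners and unique optimal arms. Any unused probability goes to a context with a single arm.

**Finding a rare exception.** Under noise, identifying one exceptional context among $M$ takes order $\log M$ visits to each.

*Proof of (a).* We use two arms, and the learner errs independently with probability $\eta$. The KL divergence between $\mathrm{Ber}(1-\eta)$ and $\mathrm{Ber}(\eta)$ is $h\log(1+h/\eta)\le\kappa:=h^2/\eta$. Note that $L\kappa\ge2d$.

If $d<26$, use one coordinate and $\theta^*=\pm1$. Offer the features $0$ and $1$ with probability $\alpha=1/(2L\kappa)$. The two laws of the data have KL divergence at most $1/2$, and hence total variation at most $1/2$. So $\mathfrak M\ge\alpha/4$, which suffices.

For $d\ge26$, set

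$$
k=\min\{\lfloor d/13\rfloor,\lfloor\log_2(16L\kappa/d)\rfloor\}\ge2,\qquad M=2^k,\qquad m=\Big\lfloor\frac d{13k}\Big\rfloor,\qquad\alpha=\frac{\log M}{4L\kappa}.
$$

There are unit vectors $v_1,\dots,v_M\in\mathbb R^{12k}$ with pairwise inner products at most $1/2$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $M^2e^{-3k/2}<1$.

Use $m$ orthogonal blocks of dimension $12k+1$. Context $(i,j)\in[m]\times[M]$ has probability $\alpha$, which is allowed because $mM\alpha<1$. In this context, arm 1 has feature $0$ and arm 2 has feature $(v_j,1)/\sqrt2$ in block $i$.

Draw $I_1,\dots,I_m$ independently and uniformly from $[M]$. Let block $i$ of $\theta^*$ be $(v_{I_i},-3/4)/\sqrt{2m}$. Then $\|\theta^*\|_2\le1$, arm 2 is optimal exactly when $j=I_i$, and every mistake costs at least $1/(8\sqrt m)$.

Let $\hat I_i$ be the index $j$ at which the returned policy is most likely to play arm 2 in block $i$. If $\hat I_i\ne I_i$, its mistake probabilities at $(i,I_i)$ and $(i,\hat I_i)$ sum to at least $1$.

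Fix the other hidden indices. Each value of $I_i$ gives a law of the data within KL divergence $L\alpha\kappa=\frac14\log M$ of the law in which the learner favors arm 1 throughout block $i$. Fano's inequality gives

$$
\Pr(\hat I_i\ne I_i)\ge1-\frac14-\frac{\log2}{\log M}\ge\frac14 .
$$

Summing over blocks, $\mathfrak M\ge\alpha\sqrt m/32\ge c\sqrt{dk}/(L\kappa)$. This is the claimed bound. ∎

**Hiding a bad arm behind near-ties.** Suppose one arm is bad and the others are almost tied. If the learner plays the bad arm with probability $1/K$, its actions look uniform until the observer learns how the near-ties are resolved. This can take order $d$ observations.

*Proof of (b).* Set

$$
n=\Big\lfloor\frac{d-1}{2K}\Big\rfloor\ge\frac d{8K},\qquad m=\max\{1,\lceil g^2n\rceil\}\le n,\qquad\alpha=\frac n{16KL}.
$$

Work in $\mathbb R^{mK}\times\mathbb R^{nK}\times\mathbb R$, which has dimension at most $d$. Let $e_{i,a}$ be the standard basis of the first factor. Independently, draw $I_1,\dots,I_m$ uniformly from $[K]$ and $v$ uniformly from the unit ball of $\mathbb R^{nK}$. Put

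$$
\theta^*=\tfrac12\Big(-m^{-1/2}\sum_ie_{i,I_i},\ -v,\ 1\Big).
$$

A context is *active* with probability $\alpha$. To generate an active context, draw a uniform group $i\in[m]$, a uniform winner $A\in[K]\setminus\{I_i\}$, and independent uniform unit vectors $\zeta_1,\dots,\zeta_K\in\mathbb R^{nK}$. For a number $\epsilon\in(0,1]$ chosen below, the features are

$$
x_a=\tfrac13\big(e_{i,a},\ \zeta_a,\ \langle v,\zeta_a\rangle+\epsilon\mathbf 1[a=A]\big).
$$

All norms are at most $1$, and

$$
6\langle\theta^*,x_a\rangle=\epsilon\mathbf 1[a=A]-m^{-1/2}\mathbf 1[a=I_i].
$$

So $A$ is optimal, and $I_i$ costs at least $1/(6\sqrt m)$. The learner plays $I_i$ with probability $(1-g)/K\le\eta$, and plays $A$ otherwise.

*Step 1: the features hide the winners.* Consider the log together with one fresh active context, on which the returned policy is evaluated. By Markov's inequality, the log has fewer than $n$ active rounds except with probability $1/(16K)$.

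On that event there are at most $nK$ vectors $\zeta$, and they are almost surely linearly independent. Condition on all the independent draws except $v$. The vector of inner products $\langle v,\zeta\rangle$ then has a density, and $\epsilon$ only translates it.

Translation is continuous in $L^1$. By dominated convergence, we can fix $\epsilon>0$ so that the joint law of the indices $I_i$ and all observations is within total variation $1/(4K)$ of its version with $\epsilon=0$.

*Step 2: the actions hide the bad arm.* When $\epsilon=0$, the contexts are independent of the indices $I_i$ and of the winners. Given the contexts and indices, the actions are independent. In group $i$, the action equals $I_i$ with probability $(1-g)/K$ and is otherwise uniform on the other arms. This law has $\chi^2$-divergence $g^2/(K-1)$ from the uniform law.

Fix the group $i$ of the fresh context. Let $P_a$ be the law of the observations given $I_i=a$, and let $P_0$ be the law with uniform actions in group $i$. Then

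$$
\mathrm{KL}(P_a\|P_0)\le\frac{L\alpha}m\cdot\frac{g^2}{K-1}\le\frac1{8K^2}.
$$

By Pinsker's inequality, $P_a$ and $P_0$ are within total variation $1/(4K)$. Since $\sum_aP_0(\text{the policy plays }a)=1$, the policy plays $I_i$ with probability at least $3/(4K)$.

By Step 1, this probability is at least $1/(2K)$ for the chosen $\epsilon>0$. Hence

$$
\mathfrak M\ge\frac\alpha{12K\sqrt m}\ge\frac c{K^2L}\min\Big\{n,\frac{\sqrt n}g\Big\},
$$

and (b) follows. ∎

**Corollary 2 (Minimax rate).** Fix $K\ge2$ and $\eta\in(0,1/2)$. For all $d,L\ge1$, up to factors depending only on $K$ and $\eta$,

$$
\mathfrak M\asymp
\begin{cases}
\dfrac1L\min\Big\{\bar d,\sqrt{\bar d\log(e+L/\bar d)}\Big\}&\text{if }\eta<1/K,\\[3mm]
\dfrac{\bar d}L&\text{if }\eta\ge1/K.
\end{cases}
$$

*Proof.* For the upper bounds, integrate (10) and (9) respectively, and use $\rho\le2$.

For the first lower bound, apply Theorem 2(a) in dimension $\min\{d,\lfloor h^2L\rfloor\}$. The finitely many $L$ with $h^2L<1$ follow by monotonicity. This argument also gives $\mathfrak M=\Omega(1/L)$ for every fixed $\eta$.

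That settles the second lower bound when $\bar d\le2K$. Otherwise, apply Theorem 2(b) in dimension $\bar d$ with $g=0$. ∎

**Remark 2.** The threshold is clearest in high dimension. When $d\ge L$, the minimax rate is $L^{-1/2}$ for $\eta<1/K$, and it is a constant for $\eta\ge1/K$.

The explicit bounds also describe the transition. For fixed $K\ge3$, $\eta\in[1/(2K),1/K)$ and $2K<d\le L$, they give

$$
\Gamma+\min\Big\{d,\frac{\sqrt d}g\Big\}\ \lesssim\ L\,\mathfrak M\ \lesssim\ \Gamma+\min\Big\{d,\frac{\sqrt{d\log(e/g)}}g\Big\}.
$$

The factor $(1-2\eta)^{-2}$ in (9) is necessary as well. For every $K\ge2$, $\eta\ge1/4$ and $h^2L\ge de^d$, Theorems 1 and 2(a) give $\mathfrak M\asymp d/(h^2L)$ with universal constants.

## 7 Conclusion

We determined the minimax predictive regret under dynamic Massart noise for every fixed number of arms and every fixed positive noise level. The rate $d/L$ is attainable for all $\eta<1/2$. A better dependence on the dimension is possible exactly when $\eta<1/K$.

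These results are statistical: Algorithm 1 uses a known noise bound and is not computationally efficient. We also leave open the exact joint dependence on $K$ and $\eta$, including the factor $\sqrt{\log(e/g)}$ near the threshold.

## Appendix A: Theoretical Details

### A.1 Proof of Lemma 3

**An independent sample of correct labels.** For the analysis only, *mark* each round with $\hat a_t=a_t^*$ with probability $1/(2p_t(a_t^*))\le1$, using fresh randomness. Other rounds are never marked. Given the past and $Z_t$, round $t$ is then marked with probability exactly $1/2$. So the pairs consisting of $Z_t$ and its mark are i.i.d. and independent of the past, and the mark is independent of $Z_t$.

**Compression.** Suppose all labels in a set $S$ are correct. Then a large multiple of $\theta^*$ satisfies (3), and $c_S$ reproduces these labels.

By the KKT conditions, $\theta_S$ is a nonnegative combination of the normals of active constraints. By Carathéodory's theorem for cones, at most $d$ of them suffice. Let $S'\subseteq S$ be the rounds they come from. The same combination verifies the KKT conditions for $S'$. Hence $|S'|\le d$ and $c_{S'}=c_S$.

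**One window.** Fix $w=(j,s)$ and condition on rounds $1,\dots,s$. This fixes $U=U_w$ and $\mu=\mu_w$. Put $b=b_j$, $\delta_w=8^{-j}\delta$ and $M=(e+eb\mu/d)^d$. With $r=1+b\mu/d$,

$$
\mathbb E|\mathcal S_w|=\sum_{i\le d}\binom bi\mu^i\le r^d\sum_{i\ge0}\frac{(b\mu/r)^i}{i!}\le M.
$$

Thus $|\mathcal S_w|\le M/\delta_w$ except with probability $\delta_w$.

Let $\hat c$ be the policy computed from all marked training rounds with $Z_t\in U$. By compression, $\hat c=c_{S'}$ for some $S'\in\mathcal S_w$ whose labels are correct. For a policy $\pi$, define

$$
\operatorname{err}(\pi)=\Pr\nolimits_z\big(z\in U,\ \pi(X)\ne a^*(X)\big).
$$

Fix $\epsilon\in(0,1]$ and a set of $i\le d$ training rounds. Their seeded contexts all lie in $U$ with probability $\mu^i$. Given these contexts, the policy computed from them with the true labels is fixed. If its error exceeds $\epsilon$, it is correct on all other marked training rounds in $U$ with probability at most $(1-\epsilon/2)^{b-i}$. A union bound gives

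$$
\Pr\big(\operatorname{err}(\hat c)>\epsilon\big)\le M\,e^{d/2}\,e^{-\epsilon b/2}.
$$

Hence $b\operatorname{err}(\hat c)\le d+2\log(M/\delta_w)$ except with probability $\delta_w$.

Given the training rounds, the number $V$ of betting rounds with $Z_t\in U$ and $\hat c(X_t)\ne a_t^*$ is binomial with mean $b\operatorname{err}(\hat c)$. Since $\mathbb Ee^V\le e^{2b\operatorname{err}(\hat c)}$, we have $V\le2b\operatorname{err}(\hat c)+\log(1/\delta_w)$ except with probability $\delta_w$.

Finally, $\log(M/\delta_w)\le CH_w$ and $\sum_w\delta_w\le\delta$. A union bound over the three events in every window proves the lemma. ∎
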